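\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\diag}{diag}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\DM}{\mathsf{D}_{\mathsf{M}}}
\newcommand{\DA}{\mathsf{D}_{\mathsf{M},\alpha}}
\newcommand{\hD}{\hat{\mathsf{D}}}
\newcommand{\dB}{d_{\mathrm{B}}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\allowdisplaybreaks

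\title{Near-Optimal Performance Guarantees for Quantum Neural Estimation of Measured Relative Entropies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantum neural estimator (QNE) maximizes a variational objective over operators whose eigenvectors come from a parametrized circuit and whose eigenvalues come from a neural network. For the measured relative entropy of $d$-dimensional states at Thompson distance at most $\log b$, Sreekumar, Goldfeld, and Wilde gave a copy complexity of $O_b(Md/\epsilon^2)$, where $M$ is the number of circuit settings and $\epsilon$ is the accuracy. We show that the same model can be trained and evaluated with $\tilde O(b(d+\log M)/\epsilon)+O(b/\epsilon^2)$ copies. Our risk bound is also quadratic, rather than linear, in the approximation errors of the circuit and the network. The training uses collective measurements; adaptive single-copy measurements cost a factor $d$ in the first term. We prove a lower bound that matches the collective bound up to logarithmic factors whenever $\log M\le d^2$. As a consequence, the minimax copy complexity over all pairs at Thompson distance at most $\log b$, with $b\ge2$, is $\tilde\Theta(bd^2/\epsilon+b/\epsilon^2)$. For fixed $b$, the same rates hold for measured R\'enyi relative entropies of every order.
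\end{abstract}

\tableofcontents

\section{Introduction}

The measured relative entropy of two quantum states is the largest Kullback--Leibler divergence that a measurement can produce from them. It has no known closed form, but it is the supremum of a simple trace functional over Hermitian operators \cite{BFT}. Quantum neural estimation \cite{GPSW} uses this formula to estimate it from copies of unknown states. A parametrized quantum circuit (PQC) supplies the eigenvectors of the operator, and a classical network supplies its eigenvalues.

Sreekumar, Goldfeld, and Wilde \cite{SGW} gave the first finite-sample guarantees for this method. Their main theorem bounds the risk by two terms. The first is linear in the approximation errors of the circuit and the network. The second is a complexity of the network divided by the square root of the number of copies spent \emph{at each circuit setting}. With $M$ settings and a shallow network, the total cost is $O_b(Md/\epsilon^2)$ copies. A circuit that reaches every eigenbasis needs $M$ exponential in $d^2$, while the lower bound in \cite{SGW} is only $\Omega_b(d/(\epsilon\log d)+1/\epsilon^2)$. This paper closes the gap up to logarithmic factors.

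\subsection{Summary of Contributions}

Let $\cS_d(b)$ be the set of pairs of positive definite states on $\CC^d$ with $\sigma/b\le\rho\le b\sigma$. Table~\ref{tab} compares our results with earlier ones.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|}
\hline
State class & \cite{SGW} & Implied by \cite{COPW} & This work (upper and lower)\\
\hline
$M$ circuit settings & $b^2Md/\epsilon^2$ & $b^2(d+\log M)/\epsilon^2$ & $b(d+\min\{\log M,d^2\})/\epsilon+b/\epsilon^2$\\
\hline
All of $\cS_d(b)$ & $e^{\tilde O(d^2)}$ & $b^2d^2/\epsilon^2$ & $bd^2/\epsilon+b/\epsilon^2$\\
\hline
\end{tabular}
\caption{Copy complexity for measured relative entropy, up to factors polylogarithmic in $d$, $b$, and $1/\epsilon$. The lower bound in the first row is for a worst-case PQC with $M$ settings.}
\label{tab}
\end{table}

\begin{enumerate}[(i)]
\item For a model with covering entropy $K$ that approximates the optimal operator within $\gamma$, we obtain risk $O(b\gamma^2)+\tilde O(bK/n)+O(\sqrt{b/n})$ from $n$ copies \emph{in total} (Theorem~\ref{thm:main}). The complexity of the model no longer multiplies $n^{-1/2}$. With single-copy measurements, $K$ is replaced by $dK$. Theorem~\ref{thm:renyi} is the R\'enyi version.
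\item These bounds use a different training procedure from that of \cite{SGW}. For the procedure studied there, we also move the network complexity into a term of order $1/n$, and we show that a dependence on $M$ cannot be omitted (Proposition~\ref{prop:plain} and Remark~\ref{rem:logM}).
\item We derive the copy complexities in Table~\ref{tab} (Corollary~\ref{cor:copy}) and prove that no estimator improves on them by more than logarithmic factors (Theorem~\ref{thm:lower}).
\end{enumerate}
As in \cite{SGW}, the resource counted is the number of copies. We do not claim that the training measurements can be implemented efficiently.

\subsection{Literature Review and Related Work}

Two general methods already improve on the dependence on $M$ in \cite{SGW}. Tomography \cite{HHJWY,OW} gives $O(b^2d^2/\epsilon^2)$ copies, since the variational objective is $O(b)$-Lipschitz in the states. Quantum threshold search \cite{BO} finds a nearly best observable in a list. Chen, O'Donnell, Pelecanos, and Wright \cite[Appendix~A]{COPW} solve this selection problem for $m$ observables with $O(\log m/\epsilon^2)$ copies. Applied to a net of the QNE model, their result gives the third column of Table~\ref{tab}, which is the best previous bound we know of.

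Our selection procedure builds on their argument, which combines the minimax theorem with the chain rule for mutual information. We add a localization step, which turns $\log m/\epsilon^2$ into $\log m/\epsilon$, and a single-copy version. Localization needs the excess objective to control a variance. This is the Bernstein condition of classical learning theory \cite{BM,MN}. Huang and Wilde \cite{HW} proved that the objective is strongly concave in Hilbert--Schmidt norm, with a constant that depends on the least eigenvalue of $\rho$. We need a state-weighted inequality that does not depend on that eigenvalue or on $d$, and we prove one in Lemma~\ref{lem:var}.

Nearly quadratic lower bounds for spectral functionals are due to Fanizza, O'Donnell, and Wadhwa \cite{FOW} and to Wang \cite{Wang}; see \cite{CGW} for the matching upper bound for von Neumann entropy. Our lower bound uses moment matching as in Wu and Yang \cite{WY}. The encoding of matched moments in Haar-random directions, and the resulting order $d^2/\log^4d$, appear in \cite{Wang}. We give a self-contained version that stays inside $\cS_d(b)$ for every $b\ge2$, yields the factor $b$, and uses only $M$ eigenbases. The last step is a soft-covering argument in the spirit of \cite{AW}.

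\subsection*{Paper Organization}
Section~\ref{sec:prelim} sets up the problem. The risk bounds are stated in Section~\ref{sec:risk}, and the copy complexity bounds in Section~\ref{sec:copy}. Section~\ref{sec:proofs} contains the proofs, apart from three auxiliary lemmas that are proved in the appendices. Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection*{Notation}
Logarithms are natural, and $b,d\ge2$ throughout. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for Schatten norms. The set of Hermitian operators on $\CC^d$ with $\|H\|\le\log b$ is $\cB_b$. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide absolute constants, unless a subscript indicates a dependence. The positive constants $c,C$ may change from line to line. We set
\[
\Var_\rho(A)=\Tr[\rho A^2]-\Tr[\rho A]^2,\qquad \psi(x)=x\log^2(2+1/x).
\]

\subsection{Measured Relative Entropy and Measured R\'enyi Relative Entropy}

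For $\alpha>0$, let $\DA(\rho\|\sigma)$ be the supremum, over measurements, of the R\'enyi divergence of order $\alpha$ between the outcome distributions. Put $\varphi_\beta(x)=(e^{\beta x}-1)/\beta$, with $\varphi_0(x)=x$, and
\[
J_\alpha(H)=\Tr[\rho\,\varphi_{\alpha-1}(H)]-\Tr[\sigma\,\varphi_\alpha(H)].
\]
The variational formulas of \cite{BFT} (see also \cite[Section~2.1 and Appendix~A]{SGW}) state that, for $\rho,\sigma>0$,
\begin{equation}\label{eq:var}
\max_{H=H^\dagger}J_\alpha(H)=\alpha^{-1}\varphi_{\alpha-1}\big(\DA(\rho\|\sigma)\big).
\end{equation}
The maximizer is unique and has the form $H_\alpha^\star=\sum_i\log(\Tr[P_i\rho]/\Tr[P_i\sigma])P_i$ for a rank-one projective measurement $\{P_i\}$. Hence $H_\alpha^\star\in\cB_b$ when $(\rho,\sigma)\in\cS_d(b)$. The \emph{excess} of $H$ is
\[
\cE_\alpha(H)=J_\alpha(H_\alpha^\star)-J_\alpha(H)\ge0.
\]
We drop the subscript when $\alpha=1$. Then $J(H)=\Tr[\rho H]-\Tr[\sigma e^H]+1$ and $J(H^\star)=\DM(\rho\|\sigma)$.

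\subsection{Minimax Estimation of Measured Relative Entropies}

An estimator measures $\rho^{\otimes n}\otimes\sigma^{\otimes n}$ and returns a number. It is \emph{single-copy} if it measures one copy at a time, with each measurement allowed to depend on earlier outcomes. A \emph{collective} estimator has no such restriction. The copy complexity of a class $\cS$ is the least $n$ for which some estimator has error at most $\epsilon$ with probability at least $2/3$ on every pair in $\cS$. To treat both types together, we set
\[
\Gamma=1\ \text{ for collective estimators},\qquad \Gamma=d\ \text{ for single-copy estimators}.
\]

\subsection{Quantum Neural Estimators}

A model consists of a PQC $\cU=\{U(\theta):\theta\in\Theta\}$ and a neural class $\cF$ of functions from $\{1,\dots,d\}$ to $[-\log b,\log b]$. It realizes the operators
\[
H_{\theta,f}=U(\theta)\diag(f)U(\theta)^\dagger\in\cB_b.
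\]
We write $M=|\Theta|$, and $N(\eta)$ for the least size of an $\eta$-net of $\cF$ in the sup-norm. The shallow network of \cite{SGW} realizes every function with the above range.

Measuring $n$ copies each of $\rho$ and $\sigma$ in the basis $\{U(\theta)|i\rangle\}$ gives outcomes $i_1,\dots,i_n$ and $j_1,\dots,j_n$. The empirical objective
\begin{equation}\label{eq:emp}
\hat J(\theta,f)=\frac1n\sum_{l=1}^n\big(f(i_l)-e^{f(j_l)}\big)+1
\end{equation}
is an unbiased estimate of $J(H_{\theta,f})$. The estimator of \cite{GPSW,SGW} takes fresh copies for each $\theta$ and returns $\sup_{\theta,f}\hat J(\theta,f)$. We call it the \emph{setting-by-setting QNE}.

A \emph{two-stage QNE} over a finite set $\cH$ of model operators spends half of its copies on selecting some $\hat H\in\cH$. It then evaluates \eqref{eq:emp} at $\hat H$ on the other half. This definition makes sense for any finite $\cH\subseteq\cB_b$.

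\subsection{Relevant Concepts from Quantum Information Theory}

The Bures distance is given by $\dB^2(\tau,\tau')=2-2\|\sqrt\tau\sqrt{\tau'}\|_1$. It is a metric, it contracts under channels, and its square is jointly convex. By Uhlmann's theorem there are purifications with $\|u-u'\|=\dB(\tau,\tau')$. For Hermitian $O$ we have $\langle u|O|u\rangle-\langle u'|O|u'\rangle=\langle u-u'|O|u\rangle+\langle u'|O|u-u'\rangle$, so
\begin{equation}\label{eq:uhl}
|\Tr[O(\tau-\tau')]|\le\dB(\tau,\tau')\Big(\sqrt{\Tr[\tau O^2]}+\sqrt{\Tr[\tau' O^2]}\Big).
\end{equation}
We also use the recovery theorem of Fawzi and Renner \cite[Theorem~5.1]{FR}. For every finite-dimensional state $\tau_{ABC}$ there is a channel $\mathcal R_{B\to BC}$ such that $\|\sqrt{\tau_{ABC}}\sqrt{\mathcal R(\tau_{AB})}\|_1\ge e^{-I(A;C|B)/2}$. In particular,
\begin{equation}\label{eq:FR}
\dB^2\big(\tau_{ABC},\mathcal R(\tau_{AB})\big)\le I(A;C|B).
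\end{equation}

\section{Performance Guarantees for Quantum Neural Estimation}\label{sec:risk}

\subsection{Measured Relative Entropy}

Let $V=\Var_\rho(H^\star)+\Var_\sigma(e^{H^\star})$. Then $V/n$ is the variance that \eqref{eq:emp} would have if $H^\star$ were known.

\begin{theorem}[Performance guarantees for measured relative entropy]\label{thm:main}
Let $\cH\subseteq\cB_b$ be finite and nonempty, let $K=\log(2|\cH|)$, and let $n\ge2$. There is a two-stage QNE $\hD$ over $\cH$, using $n$ copies of each state in total, such that for all $(\rho,\sigma)\in\cS_d(b)$,
\begin{equation}\label{eq:main}
\EE\big|\hD-\DM(\rho\|\sigma)\big|\lesssim\min_{H\in\cH}\cE(H)+b\,\psi\Big(\frac{\Gamma K}{n}\Big)+\sqrt{\frac Vn}.
\end{equation}
For $t\ge1$ and $n\ge18t$, the median $\hD_t$ of $\lceil8t\rceil$ such estimators, run on equal disjoint batches of the $n$ copies, satisfies
\begin{equation}\label{eq:tail}
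\big|\hD_t-\DM(\rho\|\sigma)\big|\lesssim\min_{H\in\cH}\cE(H)+b\,\psi\Big(\frac{t\Gamma K}{n}\Big)+\sqrt{\frac{tV}n}
\end{equation}
with probability at least $1-e^{-t}$. Moreover,
\begin{equation}\label{eq:quad}
V\le2b\qquad\text{and}\qquad\cE(H)\le\tfrac b2\|H-H^\star\|^2\quad\text{for all }H\in\cB_b.
\end{equation}
\end{theorem}

The proof is in Section~\ref{sec:pmain}. Training proceeds in rounds, and each round compares all candidates with the output of the previous one. Two nearly optimal operators differ by an observable of small variance, so the comparisons become more accurate as the output improves.

To compare with \cite[Theorem~1]{SGW}, assume as they do that the PQC approximates an eigenbasis of $H^\star$ within $\delta$ in operator norm, and that the network approximates the eigenvalues within $\varepsilon_\cF$. Let $\cH$ consist of the $H_{\theta,f}$ with $f$ in a minimal $\eta$-net of $\cF$. Some member of $\cH$ is then within $\varepsilon_\cF+\eta+2\delta\log b$ of $H^\star$. The collective estimator therefore satisfies
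\[
\EE\big|\hD-\DM(\rho\|\sigma)\big|\lesssim b(\varepsilon_\cF+\eta+\delta\log b)^2+b\,\psi\Big(\frac{\log(2MN(\eta))}{n}\Big)+\sqrt{\frac bn}.
\]
With the same total of $n$ copies, the bound stated in \cite{SGW} has order $b(\varepsilon_\cF+\delta)+b(\log b)\kappa(\cF)\sqrt{M/n}$. Here $\kappa(\cF)$ is the entropy integral of $\cF$, which has order $\sqrt d$ for the shallow network.

\begin{remark}[Commuting states]\label{rem:comm}
If $\rho$ and $\sigma$ are promised to commute, with an unknown common eigenbasis, then Theorem~\ref{thm:main} holds with $\psi(x)$ replaced by $x$.
\end{remark}

Part of the improvement does not require a new training procedure.

\begin{prop}[Guarantees for the setting-by-setting QNE]\label{prop:plain}
Let $\hD$ be the setting-by-setting QNE with $n$ copies at each of $M$ settings. For all $(\rho,\sigma)\in\cS_d(b)$, $\eta>0$, and $t\ge1$, with probability at least $1-e^{-t}$,
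\[
\big|\hD-\DM(\rho\|\sigma)\big|\lesssim\inf_{\theta,f}\cE(H_{\theta,f})+b\eta+\frac{b(\log(MN(\eta))+t)}{n}+\sqrt{\frac{b(\log M+t)}{n}}.
\]
\end{prop}

The proof is in Section~\ref{sec:pplain}.

\begin{remark}[Dependence on the number of settings]\label{rem:logM}
The per-setting bound in \cite[Theorem~1]{SGW} is stated without any dependence on $M$. Some dependence is necessary. Take $\rho=\sigma=I/2$ and the shallow network. Independently at each setting, with probability $4^{-n}$, all $i_l$ equal $1$ and all $j_l$ equal $2$. Once $M\gg4^n$, the estimate is thus $\log b+1-1/b$ with high probability, although $\DM(\rho\|\sigma)=0$. Our comparisons use the bound of \cite{SGW} as stated.
\end{remark}

\subsection{Measured R\'enyi Relative Entropy}

\begin{theorem}[Performance guarantees for measured R\'enyi relative entropy]\label{thm:renyi}
Let $\alpha\in(0,1)\cup(1,\infty)$, and let $\cH,K,n$ be as in Theorem~\ref{thm:main}. There is an estimator $\hD_\alpha$, using $n$ copies of each state in total, such that for all $(\rho,\sigma)\in\cS_d(b)$,
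\[
\EE\big|\hD_\alpha-\DA(\rho\|\sigma)\big|\lesssim_{\alpha,b}\min_{H\in\cH}\|H-H_\alpha^\star\|^2+\psi\Big(\frac{\Gamma K}n\Big)+\frac1{\sqrt n}.
\]
For $t\ge1$ and $n\ge18t$, the error of the median over $\lceil8t\rceil$ batches obeys this bound, with $n/t$ in place of $n$, with probability at least $1-e^{-t}$.
\end{theorem}

The estimator is a two-stage QNE for $J_\alpha$, followed by inversion of \eqref{eq:var}; see Section~\ref{sec:prenyi}.

\section{Copy Complexity for Quantum Neural Estimation of Entropies}\label{sec:copy}

Let $\cS_d(b,\cU,\delta)$ be the set of pairs in $\cS_d(b)$ for which $H^\star$ is diagonalized by a unitary within distance $\delta$ of $\cU$. The copy complexity bound of \cite{SGW} concerns this class with $\delta\asymp\epsilon/b$.

\begin{cor}[Copy complexity of two-stage QNE]\label{cor:copy}
There is an absolute constant $c>0$ for which the following holds. Let $0<\epsilon\le1/2$ and $L=\log(b/\epsilon)$.
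\begin{enumerate}[(i)]
\item If $\cU$ has $M$ settings and $\delta\le c\sqrt{\epsilon/b}/\log b$, then the copy complexity of $\cS_d(b,\cU,\delta)$ is
\[
O\Big(\frac{\Gamma b\,(dL+\log M)L^2}{\epsilon}+\frac b{\epsilon^2}\Big).
\]
\item The copy complexity of $\cS_d(b)$ is $O(\Gamma bd^2L^3/\epsilon+b/\epsilon^2)$.
\item For $d=q^N$, the permutation-invariant pairs in $\cS_d(b)$ on $N$ qudits have collective copy complexity $O\big(b\binom{N+q^2-1}{N}L^3/\epsilon+b/\epsilon^2\big)$.
\end{enumerate}
The same statements hold for $\DA$, with $H_\alpha^\star$ in place of $H^\star$ and constants depending on $\alpha$ and $b$.
\end{cor}

The proof is in Section~\ref{sec:pcopy}. Part (iii) covers all permutation-invariant pairs in $\cS_d(b)$, with no assumption involving a circuit. Part (i) also applies to continuous parameters. Suppose the circuit has $p$ trainable gates $e^{-i\theta_jG_j}$, with $\|G_j\|\le1$ and $\theta_j\in[0,2\pi]$. Then $\|U(\theta)-U(\theta')\|\le\sum_j|\theta_j-\theta_j'|$, so a grid with $\log M\lesssim p\log(pb/\epsilon)$ suffices. The cost is nearly linear in $p$, whereas a cost proportional to $M$ is exponential in $p$.

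\begin{theorem}[Lower bound on copy complexity]\label{thm:lower}
There is an absolute constant $c>0$ for which the following holds. For all $b,d\ge2$, $M\ge1$, and $0<\epsilon\le c$, there is a set $\cU$ of at most $M$ unitaries such that the pairs in $\cS_d(b)$ that are jointly diagonalized by a member of $\cU$ have collective copy complexity at least
\begin{equation}\label{eq:lower}
c\left[\frac b\epsilon\left(\frac d{\log d}+\min\Big\{\log M,\frac{d^2}{\log^4d}\Big\}\right)+\frac b{\epsilon^2}\right].
\end{equation}
For $\DA$ with $\alpha\ne1$, the same holds with $c$ depending on $\alpha$ and the factors $b$ omitted.
\end{theorem}

The proof is in Section~\ref{sec:plower}. The pairs in Theorem~\ref{thm:lower} belong to $\cS_d(b,\cU,0)$, so the two results give the last column of Table~\ref{tab}. In particular, for small $\epsilon$ the collective copy complexity $n^\star$ of $\cS_d(b)$ satisfies
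\[
\frac{bd^2}{\epsilon\log^4d}+\frac b{\epsilon^2}\ \lesssim\ n^\star\ \lesssim\ \frac{bd^2\log^3(b/\epsilon)}{\epsilon}+\frac b{\epsilon^2}.
\]
When $dL\le\log M\le d^2/\log^4d$, the bounds for a worst-case PQC agree up to constants in two cases. For fixed $b$ and $\epsilon$, the complexity is $\Theta(\log M)$. For commuting pairs, it is $\Theta(b\log M/\epsilon+b/\epsilon^2)$ by Remark~\ref{rem:comm}.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pmain}

We prove a variance bound and a selection lemma, and then combine them.

\subsubsection*{The excess controls the variance}

We need the following inequality, which is proved in Appendix~\ref{app:series}.

\begin{lemma}[Power series inequality]\label{lem:series}
Let $r\in(-1,1)$ and $w(u)=((1-u)/u)^r$. Let $h(u)=\sum_{j\ge0}h_ju^j$ have coefficients in a Hilbert space, with $\|h_j\|\le a$. For every integer $k\ge1$,
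\[
\int_0^1\|h(u)\|^2w(u)\,du\lesssim_rk^2\left(\int_0^1u\|h(u)\|^2w(u)\,du+a^24^{-k}\right).
\]
\end{lemma}

Define $v(H)=\Tr[\rho(H-H^\star)^2]+\Tr[\sigma(e^H-e^{H^\star})^2]$.

\begin{lemma}[Variance bound]\label{lem:var}
For $(\rho,\sigma)\in\cS_d(b)$, $H\in\cB_b$, and every integer $k\ge1$,
\[
v(H)\lesssim bk^2\big(\cE(H)+4^{-k}\big).
\]
If $\rho$ and $\sigma$ commute, then $v(H)\lesssim b\,\cE(H)$.
\end{lemma}

\begin{proof}
Let $\omega=e^H$, $\omega_\star=e^{H^\star}$, and $\Delta=\omega-\omega_\star$. The spectra of $\omega$ and $\omega_\star$ lie in $[1/b,b]$, and $\|\Delta\|\le b$. For $s\ge0$ set
\[
R_s=(\omega+s)^{-1},\qquad R_s^\star=(\omega_\star+s)^{-1},\qquad G_s=\Delta R_s^\star\sqrt\rho.
\]
We have $H-H^\star=\int_0^\infty(R_s^\star-R_s)\,ds$ and
\begin{equation}\label{eq:res}
R_s^\star-R_s=R_s\Delta R_s^\star=R_s^\star\Delta R_s^\star-R_s^\star\Delta R_s\Delta R_s^\star.
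\end{equation}
Stationarity of the objective at $\omega_\star$ reads $\sigma=\int_0^\infty R_s^\star\rho R_s^\star\,ds$. Hence the terms linear in $\Delta$ cancel in $\cE(H)=\Tr[\sigma\Delta]-\Tr[\rho(H-H^\star)]$, which leaves
\begin{equation}\label{eq:excess}
\cE(H)=\int_0^\infty\|R_s^{1/2}G_s\|_2^2\,ds\ge\int_0^\infty\frac{\|G_s\|_2^2}{b+s}\,ds.
\end{equation}
Stationarity also gives
\begin{equation}\label{eq:W}
W:=\Tr[\sigma\Delta^2]=\int_0^\infty\|G_s\|_2^2\,ds.
\end{equation}
To compare these integrals we must limit how far $G_s$ can concentrate at large $s$. Substitute $u=b/(b+s)$. Then $G_s=(u/b)h(u)$, where
\[
h(u)=\sum_{j\ge0}u^j\,\Delta(I-\omega_\star/b)^j\sqrt\rho.
\]
The coefficients have Hilbert--Schmidt norm at most $b$. Since $|ds|=b\,du/u^2$, \eqref{eq:W} and \eqref{eq:excess} become
\[
W=\frac1b\int_0^1\|h(u)\|_2^2\,du,\qquad\cE(H)\ge\frac1{b^2}\int_0^1u\|h(u)\|_2^2\,du.
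\]
Lemma~\ref{lem:series} with $r=0$ yields $W\lesssim bk^2(\cE(H)+4^{-k})$.

Next, $(H-H^\star)\sqrt\rho=\int_0^\infty R_sG_s\,ds$ by \eqref{eq:res}. Split this integral at $s=b$. The Cauchy--Schwarz inequality, with \eqref{eq:excess} on the first part and \eqref{eq:W} on the second, gives
\[
\|(H-H^\star)\sqrt\rho\|_2\le\Big(\cE(H)\int_0^b\frac{ds}{s+1/b}\Big)^{1/2}+\Big(W\int_b^\infty\frac{ds}{s^2}\Big)^{1/2}.
\]
Thus $v(H)\le2\log(1+b^2)\,\cE(H)+2W$, and the first claim follows.

If $\rho$ and $\sigma$ commute, so do $\rho$ and $\omega_\star$. Then $\|G_s\|_2^2$ is a nonnegative combination of functions $(\lambda+s)^{-2}$ with $0<\lambda\le b$. Each has at least half of its integral on $[0,b]$. Hence $W\le2\int_0^b\|G_s\|_2^2\,ds\le4b\,\cE(H)$.
\end{proof}

\subsubsection*{Selecting an observable at rate $1/n$}

The single-copy case uses the following measurement, which is constructed in Appendix~\ref{app:povm}.

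\begin{lemma}[A measurement adapted to a reference state]\label{lem:povm}
For every state $\lambda$ on $\CC^q$, $q\ge2$, there is a finite POVM whose outcome distributions satisfy $\dB^2(\tau,\lambda)\le128\,q\,\mathrm{KL}(P_\tau\|P_\lambda)$ for all states $\tau$.
\end{lemma}

\begin{lemma}[Selection under a Bernstein condition]\label{lem:select}
Let $A_1,\dots,A_m$ be Hermitian operators on $\CC^q$, let $\cT$ be a set of states, and let $D\colon\cT\to\mathbb R$ be Lipschitz. Suppose that $\cE_k(\tau)=D(\tau)-\Tr[\tau A_k]$ lies in $[0,E]$, and that for some $B>0$ and $\zeta\ge0$,
\begin{equation}\label{eq:bern}
\Tr[\tau(A_j-A_k)^2]\le B\big(\cE_j(\tau)+\cE_k(\tau)+\zeta\big)\qquad\text{for all $j,k$ and all $\tau\in\cT$}.
\end{equation}
Then a measurement on $n\ge1$ copies returns an index $\hat k$ such that, for all $\tau\in\cT$,
\[
\EE\,\cE_{\hat k}(\tau)\le3\min_k\cE_k(\tau)+\zeta+\frac{48gB\log m}n+\frac{4E}{n^2}.
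\]
Here $g=1$ for collective measurements and $g=128q$ for adaptive single-copy measurements.
\end{lemma}

\begin{proof}
Assume $m\ge2$, and write $\cE_{\min}=\min_k\cE_k$. Fix a baseline index $i$ and an integer $\ell\ge1$, and put $\beta=g\log m/\ell$. We first find a measurement on $\ell$ copies with
\begin{equation}\label{eq:round}
\EE\,\cE_{\hat k}(\tau)\le2\cE_{\min}(\tau)+\tfrac14\big(\cE_i(\tau)+\zeta\big)+6B\beta\qquad\text{for all }\tau\in\cT.
\end{equation}

\emph{Step 1: a known prior.} Draw $\tau$ from a finitely supported prior on $\cT$, and let $Z=Z(\tau)$ minimize $\cE_k(\tau)$. We claim that some measurement has an outcome $\hat k$ for which
\begin{equation}\label{eq:close}
\dB^2(\xi,\xi')\le\beta,\qquad\text{where }\ \xi=\EE\big[\proj Z\otimes\tau\big],\quad\xi'=\EE\big[\proj{\hat k}\otimes\tau\big].
\end{equation}

In the collective case, consider the state $\EE[\proj Z\otimes\tau^{\otimes\ell}]$ on $ZC_1\cdots C_\ell$. The chain rule gives $\sum_{s<\ell}I(Z;C_{s+1}|C_1\cdots C_s)\le\log m$. Choose $s$ whose term is at most $\beta$. By \eqref{eq:FR}, a channel acting on $C_1\cdots C_s$ recreates the register $Z$, and the resulting state on $ZC_1\cdots C_{s+1}$ has squared Bures error at most $\beta$. Apply this channel, discard $C_1\cdots C_s$, and measure the new register to obtain $\hat k$. Contractivity gives \eqref{eq:close}.

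In the single-copy case, let $Y^s$ denote the first $s$ outcomes. Measure copy $s+1$ with the POVM of Lemma~\ref{lem:povm} for $\lambda_s=\EE[\tau|Y^s]$, and let $\tau_s=\EE[\tau|Z,Y^s]$. Then
\[
\log m\ge\sum_{s<\ell}I(Z;Y_{s+1}|Y^s)=\sum_{s<\ell}\EE\,\mathrm{KL}(P_{\tau_s}\|P_{\lambda_s})\ge\frac1g\sum_{s<\ell}\EE\,\dB^2(\tau_s,\lambda_s).
\]
Choose $s$ with $\EE\,\dB^2(\tau_s,\lambda_s)\le\beta$, and draw $\hat k$ from the posterior of $Z$ given $Y^s$. Then $\xi=\EE[\proj Z\otimes\tau_s]$ and $\xi'=\EE[\proj Z\otimes\lambda_s]$. Joint convexity gives \eqref{eq:close}.

\emph{Step 2: subtracting the baseline.} Let $x=\EE\,\cE_Z$, $y=\EE\,\cE_{\hat k}$, and $z=\EE\,\cE_i$, where the expectations include the prior. Apply \eqref{eq:uhl} to $\xi,\xi'$ and $O=\sum_k\proj k\otimes(A_k-A_i)$. By \eqref{eq:bern},
\[
y-x\le\sqrt{B\beta(x+z+\zeta)}+\sqrt{B\beta(y+z+\zeta)}\le\tfrac1{10}(x+y+2z+2\zeta)+5B\beta.
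\]
Therefore $y\le2x+\frac14(z+\zeta)+\frac{50}9B\beta$.

\emph{Step 3: removing the prior.} To each admissible measurement associate the function
\[
\tau\mapsto\EE\,\cE_{\hat k}(\tau)-2\cE_{\min}(\tau)-\tfrac14(\cE_i(\tau)+\zeta).
\]
These functions are uniformly bounded and uniformly Lipschitz. They form a convex set, since measurements can be chosen at random. Restrict them to a finite set $\cT_0\subseteq\cT$. By Step 2 and the minimax theorem, their closure contains a function bounded by $\frac{50}9B\beta$ on $\cT_0$. Since $\frac{50}9<6$, taking $\cT_0$ to be a sufficiently fine net proves \eqref{eq:round}.

\emph{Step 4: iteration.} Let $R$ be the largest integer with $2^R-1\le n$, so that $2^R>n/2$. Start from any index. In round $j=1,\dots,R$, apply \eqref{eq:round} to $2^{j-1}$ fresh copies, with the previous output as the baseline. The expected excesses satisfy $y_0\le E$ and
\[
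y_j\le\tfrac14y_{j-1}+2\cE_{\min}+\tfrac14\zeta+6gB\,2^{1-j}\log m.
\]
Summing the geometric series gives $y_R\le4^{-R}E+\frac83\cE_{\min}+\frac13\zeta+24gB\,2^{-R}\log m$.
\end{proof}

\subsubsection*{Completing the proof}

We begin with \eqref{eq:quad}. The form of $H^\star$ gives $\Tr[\sigma e^{H^\star}]=1$, so $V\le\log^2b+b\le2b$. For $X=H-H^\star$, the function $s\mapsto J(H^\star+sX)$ has derivative zero at $s=0$. By Duhamel's formula, its second derivative on $[0,1]$ is at most $b\|X\|^2$ in absolute value. Taylor's theorem gives the bound on $\cE(H)$.

For the training stage, set
\[
\tau=\tfrac12(\rho\oplus\sigma),\qquad A_H=2H\oplus2(I-e^H),
\]
so that $\Tr[\tau A_H]=J(H)$. A copy of $\tau$ is prepared from a fair coin and one copy of either $\rho$ or $\sigma$. Let $\cT$ be the set of these states for $(\rho,\sigma)\in\cS_d(b)$. On $\cT$, the function $\DM=\sup_{H\in\cB_b}\Tr[\tau A_H]$ is Lipschitz, and $\cE(H)\le b+2\log b\le3b$. Also,
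\[
\Tr[\tau(A_H-A_{H'})^2]\le4\big(v(H)+v(H')\big).
\]
Put $x=\Gamma K/n$ and $k=\lceil\log(2+1/x)\rceil$, so that $4^{-k}\le x$. By Lemma~\ref{lem:var}, condition \eqref{eq:bern} holds with $B=Cbk^2$ and $\zeta=2x$. Lemma~\ref{lem:select}, with $q=2d$ and $\lfloor n/2\rfloor$ copies, returns $\hat H\in\cH$ with
\begin{equation}\label{eq:train}
\EE\,\cE(\hat H)\lesssim\min_{H\in\cH}\cE(H)+b\psi(x).
\end{equation}

Given $\hat H$, the evaluation stage has bias $-\cE(\hat H)$ and variance
\[
\frac{\Var_\rho(\hat H)+\Var_\sigma(e^{\hat H})}{\lceil n/2\rceil}\le\frac{4(V+v(\hat H))}n.
\]
Using Lemma~\ref{lem:var} once more,
\[
\EE|\hD-\DM|\lesssim\EE\,\cE(\hat H)+\sqrt{\frac Vn}+\sqrt{\frac{B(\EE\,\cE(\hat H)+x)}n}\lesssim\EE\,\cE(\hat H)+x+\frac Bn+\sqrt{\frac Vn}.
\]
Since $x+B/n\lesssim b\psi(x)$, this and \eqref{eq:train} prove \eqref{eq:main}. For Remark~\ref{rem:comm}, restrict $\cT$ to commuting pairs and take $B=Cb$ and $\zeta=0$.

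For \eqref{eq:tail}, each batch has between $\max\{2,n/(18t)\}$ and $n/t$ copies. By Markov's inequality, its error exceeds four times its risk bound with probability at most $1/4$. By Hoeffding's inequality, this happens for at least half of the batches with probability at most $e^{-\lceil8t\rceil/8}\le e^{-t}$. The claim follows because $\psi(ax)\le a\psi(x)$ for $a\ge1$. \qed

\subsection{Proof of Proposition~\ref{prop:plain}}\label{sec:pplain}

Both $J(H_{\theta,f})$ and $\hat J(\theta,f)$ are $(b+1)$-Lipschitz in $f$. At a cost of $O(b\eta)$ we may thus replace $\cF$ by a minimal $\eta$-net. Let $p_\theta,q_\theta$ be the outcome distributions at setting $\theta$. They form a commuting pair in $\cS_d(b)$, with optimizer $f_\theta=\log(p_\theta/q_\theta)$. Put $Z(\theta,f)=\hat J(\theta,f)-J(H_{\theta,f})$.

Each of $Z(\theta,f_\theta)$ and $Z(\theta,f)-Z(\theta,f_\theta)$ is an average of $n$ independent centered terms of size $O(b)$. The terms of the first have variance at most $2b$, by \eqref{eq:quad}. By the commuting case of Lemma~\ref{lem:var}, those of the second have variance at most
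\[
Cb\big(J(H_{\theta,f_\theta})-J(H_{\theta,f})\big)\le Cb\,\cE(H_{\theta,f}).
\]
Apply Bernstein's inequality, a union bound, and the AM--GM inequality. With probability at least $1-e^{-t}$, for all $\theta$ and $f$,
\[
|Z(\theta,f)|\le\cE(H_{\theta,f})+R,\qquad R=\frac{Cb(\log(MN(\eta))+t)}n+C\sqrt{\frac{b(\log M+t)}n}.
\]
On this event, $\DM-2\cE(H_{\theta,f})-R\le\hat J(\theta,f)\le\DM+R$. Maximizing over $\theta$ and $f$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:renyi}}\label{sec:prenyi}

Define
\[
v_\alpha(H)=\Tr\big[\rho(\varphi_{\alpha-1}(H)-\varphi_{\alpha-1}(H_\alpha^\star))^2\big]+\Tr\big[\sigma(\varphi_\alpha(H)-\varphi_\alpha(H_\alpha^\star))^2\big].
\]
We first show that, for $H\in\cB_b$ and $k\ge1$,
\begin{equation}\label{eq:valpha}
v_\alpha(H)\lesssim_{\alpha,b}k^2\big(\cE_\alpha(H)+4^{-k}\big).
\end{equation}
The substitution $(\alpha,H,\rho,\sigma)\mapsto(1-\alpha,-H,\sigma,\rho)$ preserves $J_\alpha$ and $v_\alpha$, so assume $\alpha\ge1/2$. Set $r=1-1/\alpha$, $a=b^\alpha$, $\omega=e^{\alpha H}$, and $\omega_\star=e^{\alpha H_\alpha^\star}$. Then $\alpha J_\alpha(H)=\Tr[\rho\,g(\omega)]-\Tr[\sigma\omega]+1$, where
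\[
g(x)=\frac{x^r-1}r=\int\Big(\frac1{1+s}-\frac1{x+s}\Big)d\mu(s).
\]
Here $d\mu=\frac{\sin\pi r}{\pi r}s^r\,ds$ on $(0,\infty)$ if $r>-1$, and $\mu$ is the unit mass at $0$ if $r=-1$.

Use the notation of the proof of Lemma~\ref{lem:var}. Stationarity reads $\sigma=\int R_s^\star\rho R_s^\star\,d\mu$, and \eqref{eq:res} gives
\[
\alpha\cE_\alpha(H)\ge\int\frac{\|G_s\|_2^2}{a+s}\,d\mu,\qquad W=\int\|G_s\|_2^2\,d\mu.
\]
If $r=-1$, then $W\le a\alpha\,\cE_\alpha(H)$. Otherwise, substitute $u=a/(a+s)$ as before. Since $s^r=a^rw(u)$, Lemma~\ref{lem:series} gives $W\lesssim_{\alpha,b}k^2(\cE_\alpha(H)+4^{-k})$. Finally,
\[
\|(g(\omega)-g(\omega_\star))\sqrt\rho\|_2^2=\Big\|\int R_sG_s\,d\mu\Big\|_2^2\le W\int\frac{d\mu}{(s+1/a)^2}=Wg'(1/a)=bW.
\]
This proves \eqref{eq:valpha}.

Now repeat the last part of Section~\ref{sec:pmain} with $A_H=2\varphi_{\alpha-1}(H)\oplus(-2\varphi_\alpha(H))$, using \eqref{eq:valpha} in place of Lemma~\ref{lem:var}. These observables have norm $O_{\alpha,b}(1)$, and Taylor's theorem gives $\cE_\alpha(H)\lesssim_{\alpha,b}\|H-H_\alpha^\star\|^2$. The empirical value of $J_\alpha(\hat H)$ therefore estimates \eqref{eq:var} with the stated error. We know that $\DA\in[0,\log b]$, and $\alpha^{-1}\varphi_{\alpha-1}$ is bi-Lipschitz on that interval. Clip the estimate to the image of the interval and invert to obtain $\hD_\alpha$. The median argument is unchanged. \qed

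\subsection{Proof of Corollary~\ref{cor:copy}}\label{sec:pcopy}

Let $\eta=c\sqrt{\epsilon/b}$ with $c$ small. Suppose that, for every pair in the class, $\cH$ contains an operator within $3\eta$ of $H^\star$. By \eqref{eq:main} and \eqref{eq:quad}, the risk is at most $\epsilon/3$ when
\[
n\ge C\big(\Gamma bKL^2/\epsilon+b/\epsilon^2\big).
\]
Markov's inequality then gives success probability at least $2/3$. It remains to bound $K$.

For (i), combine all circuit settings with an $\eta$-grid of $[-\log b,\log b]^d$. This gives $K\lesssim dL+\log M$. For (ii), the ball $\cB_b$ has an $\eta$-net of size at most $(1+2\log b/\eta)^{d^2}$, so $K\lesssim d^2L$. For (iii), uniqueness implies that $H^\star$ is permutation invariant. Such Hermitian operators form a real space of dimension $\binom{N+q^2-1}N$, which replaces $d^2$ in the net bound. The R\'enyi statements follow in the same way from Theorem~\ref{thm:renyi}. \qed

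\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:plower}

It suffices to prove the three terms of \eqref{eq:lower} separately, and to choose $\cU$ for the largest. We treat $\alpha=1$ in Steps 1--6 and the other orders in Step 7. We use the following lemma, which is proved in Appendix~\ref{app:priors}.

\begin{lemma}[Moment-matching priors]\label{lem:priors}
For each integer $T\ge2$ there are probability measures $\nu_+,\nu_-$ on $[0,T^2]$ with equal moments up to order $T$ and $\EE_\pm x^{5/4}\le C$, such that
\[
\EE_+\frac1{x+s}-\EE_-\frac1{x+s}
\]
is positive for all $s>0$ and is at least $c$ for $s\in[1,2]$.
\end{lemma}

\emph{Step 1: the term $b/\epsilon^2$.} This is the usual two-point argument. Let diagonal states $\rho$ and $\sigma$ put masses $1/2$ and $q\in[1/(2b),1/3]$ on the first basis vector, and spread the rest uniformly. The pair lies in $\cS_d(b)$. Its divergence $-\frac12\log(4q(1-q))$ has derivative at most $-1/4$ with respect to $\log q$. The choices $q=1/(2b)$ and $q=e^{9\epsilon}/(2b)$ thus give values more than $2\epsilon$ apart. The two states $\sigma$ have relative entropy $O(\epsilon^2/b)$, so Pinsker's inequality gives $n\gtrsim b/\epsilon^2$.

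We may now assume that $d$ exceeds a large constant, and for the term involving $M$, that $M$ does too. Below, $o(1)$ refers to $d\to\infty$ and is uniform in $b$ and $\epsilon$.

\emph{Step 2: the hard pairs.} Let $p=d-1$, $T=\lceil2\log_2d\rceil$, and $r=\lfloor\kappa p\rfloor$ for a small constant $\kappa>0$. For each sign, draw $x_1,\dots,x_r$ independently from $\nu_\pm$ and set
\[
S=\sum_{j=1}^rx_j\proj{v_j}.
\]
In the \emph{diagonal ensemble}, $v_j$ is the $j$th basis vector of $\CC^p$. In the \emph{Haar ensemble}, the $v_j$ are independent uniformly random unit vectors. For $u\in(0,1]$ define
\[
\tilde\rho=\frac u{bp}(bI+S)\oplus1,\qquad\tilde\sigma=\frac u{bp}(I+S)\oplus1,
\]
and let $\rho,\sigma$ be their normalizations. They commute. Since $\tilde\sigma\le\tilde\rho\le b\tilde\sigma$, and the traces obey the same inequalities, $(\rho,\sigma)\in\cS_d(b)$. Let
\[
g(x)=\Big(1+\frac xb\Big)\log\frac{b+x}{1+x}=1-\frac1b+\int_1^b\frac{1-s/b}{x+s}\,ds.
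\]
For $x\ge0$ we have $0\le g(x)\le\log b$ and $|g'(x)|\le1/(1+x)$. Lemma~\ref{lem:priors} gives $\EE_+g-\EE_-g\ge c$, uniformly in $b\ge2$. With $y=\Tr[S]/p$ and $\Phi=\Tr[g(S)]/p$,
\begin{equation}\label{eq:value}
\DM(\rho\|\sigma)=\frac{u\Phi}{1+u+uy/b}+\log\frac{1+u/b+uy/b}{1+u+uy/b}.
\end{equation}

Let $G$ be the Gram matrix of the $v_j$. Call a draw \emph{typical} if $\|G-I\|\le C\sqrt\kappa$ and the sample means of $x_j$, $x_j^{5/4}$, and $g(x_j)$ are within $d^{-1/4}$ of their expectations. A draw is typical with probability $1-o(1)$. For $G$ in the Haar ensemble, this is the standard bound on the extreme singular values of a Gaussian matrix with normalized columns \cite{Ver}. For the sample means it is Chebyshev's inequality, since each summand ranges over an interval of length at most $T^{5/2}$.

The spectrum of $S$ consists of $p-r$ zeros and the eigenvalues of $X^{1/2}GX^{1/2}$, where $X=\diag(x_j)$. For a typical draw, the min-max principle shows that the latter equal the sorted $x_j$ up to factors $1+O(\sqrt\kappa)$. As $|xg'(x)|\le1$, it follows that
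\begin{equation}\label{eq:typ}
\Phi=\Big(1-\frac rp\Big)g(0)+\frac rp\big(\EE_\pm g+O(\sqrt\kappa)+o(1)\big),\qquad\Tr[(I+S)^{5/4}]\le Cp.
\end{equation}
Also $y=\bar y+o(1)$, where $\bar y=O(1)$ is the same for both signs. The right side of \eqref{eq:value} is $u$-Lipschitz in $y$, and at $y=\bar y$ its slope in $\Phi$ is of order $u$. Fix $\kappa$ small enough. Then the divergences of any two typical draws of opposite signs differ by at least $cu$, with the sign $+$ giving the larger value. Choose $u=C\epsilon$ so that this gap exceeds $2\epsilon$.

\emph{Step 3: Poisson sampling.} For $X\ge0$, define the state
\[
\Poi(X)=e^{-\Tr X}\bigoplus_{k\ge0}\frac{X^{\otimes k}}{k!}.
\]
It holds a Poisson number of copies of $X/\Tr X$. Concatenating two such samples and permuting the copies at random maps $\Poi(X)\otimes\Poi(Y)$ to $\Poi(X+Y)$; we call this merging. Assigning copies to two groups by fair coins maps $\Poi(2X)$ to $\Poi(X)^{\otimes2}$. Set
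\[
\Omega(S)=\Poi\big(\vartheta(I+S)\big),\qquad\vartheta=\frac{400nu}{bp},\qquad\text{so that }\ \vartheta p\asymp\frac{n\epsilon}b.
\]
By splitting $\Omega(S)$ and merging with known states, we obtain $\Poi(200n\tilde\rho)\otimes\Poi(200n\tilde\sigma)$. By Chebyshev's inequality, this contains $n$ copies of both $\rho$ and $\sigma$ except with probability at most $0.011$.

A successful estimator thus yields a test that identifies the sign of each typical draw in its class from $\Omega(S)$ with probability at least $0.65$. Hence any two priors on that class, each giving mass at least $0.95$ to typical draws of its own sign, must satisfy
\begin{equation}\label{eq:far}
\|\EE_+\Omega(S)-\EE_-\Omega(S)\|_1\ge0.4.
\end{equation}

\emph{Step 4: the diagonal ensemble.} Change the laws of the $x_j$ from $\nu_+$ to $\nu_-$ one at a time. The other summands can be added by merging. So each change costs at most the $\ell_1$ distance between the two mixtures of scalar Poisson laws with mean $\vartheta x$. Expanding the Poisson probabilities in powers of $x$ bounds this distance by
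\[
\sum_{k>T}\frac{(2\vartheta)^k}{k!}\big|\EE_+x^k-\EE_-x^k\big|\le\sum_{k>T}(2e\vartheta T)^k.
\]
If $\vartheta\le1/(4eT)$, the total over all $r$ changes is at most $r2^{-T}\le1/d$, which contradicts \eqref{eq:far}. Hence $n\gtrsim bd/(\epsilon\log d)$, already for $\cU=\{I\}$.

\emph{Step 5: the Haar ensemble.} By the same merging argument, each change costs at most $\|\Xi\|_1$, where
\[
\Xi=\EE_+\Omega(x\proj v)-\EE_-\Omega(x\proj v).
\]
The state $\Omega_0=\Omega(0)$ is a multiple of the identity on each block. Summing the exponential series gives
\[
\Tr\big[\Omega(x\proj v)\,\Omega(x'\proj{v'})\,\Omega_0^{-1}\big]=\exp\big(\vartheta xx'|\langle v|v'\rangle|^2\big).
\]
For independent uniform unit vectors, $\EE|\langle v|v'\rangle|^{2k}=\binom{p+k-1}k^{-1}\le k!/p^k$. By the Cauchy--Schwarz inequality,
\[
\|\Xi\|_1^2\le\Tr[\Xi^2\Omega_0^{-1}]\le\sum_{k>T}\Big(\frac\vartheta p\Big)^k\big(\EE_+x^k-\EE_-x^k\big)^2\le\sum_{k>T}\Big(\frac{\vartheta T^4}p\Big)^k.
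\]
If $\vartheta p\le p^2/(4T^4)$, the two Haar averages of $\Omega(S)$ are therefore within $r2^{-T}\le1/d$ in trace norm.

\emph{Step 6: reduction to $M$ bases.} Let $m=\lfloor M/2\rfloor$. For each sign, take independent draws $S_1,\dots,S_m$ from the Haar ensemble. The operator $\Lambda(S)=\Omega(S)\Omega_0^{-1}$ commutes with $\Omega(S)$ and $\Omega_0$. Let $\Omega'(S)$ be the part of $\Omega(S)$ on which $\Lambda(S)\le\sqrt m$. By Cauchy--Schwarz and independence,
\[
\EE\Big\|\frac1m\sum_i\Omega'(S_i)-\EE\,\Omega'(S)\Big\|_1\le\Big(\frac1m\EE\Tr[\Omega'(S)^2\Omega_0^{-1}]\Big)^{1/2}\le m^{-1/4}.
\]
For a typical draw, \eqref{eq:typ} bounds the discarded part:
\[
\Tr[\Omega(S)-\Omega'(S)]\le m^{-1/8}\Tr[\Omega_0\Lambda(S)^{5/4}]\le m^{-1/8}e^{\vartheta\Tr[(I+S)^{5/4}]}\le m^{-1/8}e^{C\vartheta p}.
\]
If $\vartheta p\le c\log M$ with $c$ small, it follows that
\[
\EE\Big\|\frac1m\sum_i\Omega(S_i)-\EE\,\Omega(S)\Big\|_1\le m^{-1/4}+2m^{-1/16}+o(1).
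\]
By Markov's inequality, for large $M$ and $d$ we can fix a list for each sign such that this distance is at most $0.1$ and at least $95\%$ of the draws are typical.

Put $n_0=c\,(b/\epsilon)\min\{\log M,d^2/\log^4d\}$ with $c$ small. The hypotheses of Steps 5 and 6 hold for $n=\lfloor n_0\rfloor$. Fix the lists for this $n$, and let $\cU$ contain one joint eigenbasis for each of the $2m\le M$ pairs. The uniform priors on the two lists give averages within $0.2+1/d$ of each other, which contradicts \eqref{eq:far}. So more than $n_0$ copies are needed.

\emph{Step 7: other orders.} It suffices to work in $\cS_d(2)$. Step 1 applies with different constants, because the R\'enyi divergence of that pair has nonzero derivative at $q=1/4$. In Step 2, take a small constant $h=h(\alpha)\in(0,1]$ and use
\[
\tilde\rho=\frac up\big((1+h)I+S\big)\oplus1,\qquad\tilde\sigma=\frac up(I+S)\oplus1.
\]
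Taylor's theorem gives, uniformly in $x\ge0$,
\[
(1+h+x)^\alpha(1+x)^{1-\alpha}=1+x+\alpha h+\tfrac12\alpha(\alpha-1)h^2g(x),\qquad g(x)=\frac1{1+x}+O_\alpha(h).
\]
With $y$ and $\Phi$ defined as before,
\[
\DA(\rho\|\sigma)=\frac1{\alpha-1}\log\frac{1+u(1+\alpha h+y)+\frac12u\alpha(\alpha-1)h^2\Phi}{(1+u(1+h+y))^\alpha\,(1+u(1+y))^{1-\alpha}}.
\]
For bounded $y$ and $\Phi$, the derivative in $y$ is $O_\alpha(u)$, and the derivative in $\Phi$ is positive and $\asymp_\alpha uh^2$. The first relation in \eqref{eq:typ} holds with an extra $O_\alpha(h)$ inside the last parentheses. Lemma~\ref{lem:priors} at $s=1$ therefore gives a gap of at least $c_\alpha u$ when $h$ and $\kappa$ are small. Steps 3--6 apply unchanged with $\vartheta=400nu/p$. \qed

\section{Concluding Remarks}\label{sec:concl}

Up to logarithmic factors, estimating measured relative entropy with a quantum neural model costs $b/\epsilon$ copies per unit of covering entropy for training, and $b/\epsilon^2$ copies for evaluation. This determines the minimax copy complexity over $\cS_d(b)$ in all of $b$, $d$, and $\epsilon$, again up to logarithms.

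Three questions remain. First, we have not determined the exact logarithmic factors. In particular, we do not know whether the factor $k^2$ in Lemma~\ref{lem:var} can be removed for noncommuting states. Second, we have not shown that the factor $d$ for single-copy measurements is necessary. Third, the training measurements come from a minimax theorem, and it would be useful to find ans\"atze for which they have efficient circuits.

\appendix

\section{Proof of Lemma~\ref{lem:series}}\label{app:series}

The orthogonal polynomial of degree $k$ for the weight $u^{-r}$ on $[0,1]$ is the Jacobi polynomial ${}_2F_1(-k,k+1-r;1-r;u)$ \cite[Chapter~IV]{Sz}. Its zeros $u_1,\dots,u_k$ are positive, and its linear coefficient gives
\[
\sum_i\frac1{u_i}=\frac{k(k+1-r)}{1-r}.
\]
Hence $\min_iu_i\gtrsim_rk^{-2}$. Gaussian quadrature at these zeros has positive weights and is exact up to degree $2k-1$ \cite[Section~3.4]{Sz}. After rescaling the interval, every Hilbert-space-valued polynomial $P$ of degree less than $k$ therefore satisfies
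\[
\int_0^{1/2}\|P(u)\|^2u^{-r}\,du\lesssim_rk^2\int_0^{1/2}u\|P(u)\|^2u^{-r}\,du.
\]
Take $P(u)=\sum_{j<k}h_ju^j$. On $[0,1/2]$ we have $\|h-P\|\le2a\,2^{-k}$ and $w(u)\asymp u^{-r}$. Replacing $P$ by $h$ on both sides thus costs a constant factor and an additive $O_r(k^2a^24^{-k})$. On $[1/2,1]$, use $1\le2u$. \qed

\section{Proof of Lemma~\ref{lem:povm}}\label{app:povm}

Work in an eigenbasis of $\lambda$. We use a two-level measurement of the kind familiar from tomography (see, e.g., \cite{FO}). Its elements are $\frac12\proj j$ for each $j$, together with
\[
\frac{(|j\rangle+z|k\rangle)(\langle j|+\bar z\langle k|)}{8(q-1)},\qquad j<k,\quad z\in\{1,-1,i,-i\}.
\]
They sum to $I$. Let $X=\tau-\lambda$, and let $\nu$ be the diagonal state with $\nu_j=(\tau_{jj}+\lambda_{jj})/2$. If $\nu_j=0$, then row $j$ of both states vanishes, so we may omit such indices from the sums below. Put
\[
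\chi=\sum_{j,k}\frac{|X_{jk}|^2}{\nu_j+\nu_k}.
\]

Consider the sum over outcomes of $(P_\tau-P_\lambda)^2/(P_\tau+P_\lambda)$. Outcome $j$ contributes $X_{jj}^2/(4\nu_j)$. For outcome $(j,k,z)$,
\[
P_\tau-P_\lambda=\frac{X_{jj}+X_{kk}+2\operatorname{Re}(zX_{jk})}{8(q-1)},\qquad P_\tau+P_\lambda\le\frac{\nu_j+\nu_k}{2(q-1)}.
\]
The four values of $z$ together contribute at least $|X_{jk}|^2/(4(q-1)(\nu_j+\nu_k))$. Hence
\[
\mathrm{KL}(P_\tau\|P_\lambda)\ge\sum\big(\sqrt{P_\tau}-\sqrt{P_\lambda}\big)^2\ge\frac12\sum\frac{(P_\tau-P_\lambda)^2}{P_\tau+P_\lambda}\ge\frac\chi{16q}.
\]

For any state $\xi$ supported within the support of $\nu$,
\[
\dB^2(\xi,\nu)\le2\sum_{j,k}\frac{|(\xi-\nu)_{jk}|^2}{\nu_j+\nu_k}.
\]
Indeed, the left side equals $\sum(\sqrt{P_\xi}-\sqrt{P_\nu})^2$ for some measurement \cite{FC}, and the right side bounds $\sum(P_\xi-P_\nu)^2/P_\nu$ for every measurement \cite{BC}. For $\xi=\tau$ and $\xi=\lambda$, the right side is at most $2\chi$. The triangle inequality gives $\dB^2(\tau,\lambda)\le8\chi\le128\,q\,\mathrm{KL}(P_\tau\|P_\lambda)$. \qed

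\section{Proof of Lemma~\ref{lem:priors}}\label{app:priors}

Let $\mathcal X=\{0,2,3\}\cup\{j^2:1\le j\le T\}$. Define weights $w_x$ by the partial fraction expansion
\begin{equation}\label{eq:pf}
\frac1{s(s+2)(s+3)\prod_{j=1}^T(1+s/j^2)}=\sum_{x\in\mathcal X}\frac{w_x}{s+x}.
\end{equation}
The left side is $O(s^{-T-3})$ at infinity, so $\sum_xw_xx^k=0$ for $0\le k\le T+1$.

We have $w_0=1/6$. The weights $w_2$ and $w_3$ are bounded uniformly in $T$, because $\prod_j(1-2/j^2)$ and $\prod_j(1-3/j^2)$ converge to nonzero limits. The identity $\prod_{0\le l\le T,\,l\ne j}|l^2-j^2|=(T-j)!\,(T+j)!/2$ gives
\[
|w_{j^2}|=\frac{2(T!)^2}{(T-j)!\,(T+j)!\,|j^2-2|\,|j^2-3|}\lesssim j^{-4}.
\]
The positive and negative parts of $w$ therefore have a common mass $Z\in[1/6,C]$, and $\sum_x|w_x|x^{5/4}\le C$.

Let $\nu_\pm$ be these two parts divided by $Z$. Their moments agree up to order $T$. The difference in the lemma equals the left side of \eqref{eq:pf} divided by $Z$. This is positive for $s>0$, and it is bounded below on $[1,2]$ because $\prod_{j\ge1}(1+2/j^2)<\infty$. \qed

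\end{document}
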